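\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Filippov limits with singular noise]{Remarks on Filippov limits of stochastic approximation with singular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borkar and Shah showed that stochastic approximation with a discontinuous drift tracks Filippov solutions when the iterate and the noise have a joint density. We determine when the density can be dispensed with, for every initial point, in two settings. For drifts that switch among finitely many continuous vector fields, we give a necessary and sufficient arithmetic condition on the law of the noise. For semialgebraic or o-minimal dynamics with arbitrary nondegenerate noise, we give a sufficient condition on the stepsizes, which is also necessary when they are given by a non-oscillating formula. In particular, the stepsizes $n^{-\gamma}$, $1/2<\gamma\le 1$, guarantee a Filippov limit for all such semialgebraic schemes if and only if $\gamma$ is irrational.
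\end{abstract}

\maketitle

\section{Introduction}

A stochastic approximation algorithm with a discontinuous drift has two natural candidates for its limiting differential inclusion. The Krasovskii inclusion retains all nearby values of the drift. The Filippov inclusion discards those taken on sets of measure zero, such as values produced by a tie-breaking rule. The general theory yields the former. Borkar and Shah \cite{BS} obtained the latter by assuming that the iterate and the noise have a joint density. This excludes discrete noise, which arises whenever one samples from a finite set. With such noise the iterates can spend a positive fraction of their time on a null set and converge to a point that the Filippov inclusion rules out.

We remove the density assumption in two ways, both valid for every initial point. The first concerns drifts that switch among finitely many continuous vector fields. Here we find the exact condition on the law of the noise under which the Filippov limit holds for all decreasing stepsizes (Theorem \ref{noise}). The second concerns semialgebraic and, more generally, o-minimal dynamics. Here we find the exact condition on a non-oscillating stepsize formula under which the Filippov limit holds for all nondegenerate noise laws (Theorem \ref{steps}). Unlike \cite{BS}, both results use i.i.d.\ sampling and some structure of the drift. Remark \ref{last} shows that for discrete noise some structure is unavoidable.

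Section 2 sets up the problem, reviews earlier work and proves two elementary lemmas. The main results are in Section 3.

\section{Filippov limits: preliminaries}

Let $\xi(n)$, $n\ge1$, be i.i.d.\ with law $\kappa$ on a Polish space $\Xi$ and independent of $x(0)\in\R^d$, whose law is arbitrary. We study the iteration
\begin{equation}\label{SA}
x(n+1)=x(n)+a(n)H(x(n),\xi(n+1))=x(n)+a(n)\big(h(x(n))+M(n+1)\big),
\end{equation}
where $h(x):=\int H(x,\xi)\kappa(d\xi)$. The map $H$ is Borel, and for each $R$ there is $G_R\in L_2(\kappa)$ with $\|H(x,\xi)\|\le G_R(\xi)$ for $\|x\|\le R$. We speak of \emph{additive noise} if $H(x,\xi)=h(x)+\xi$, so that $M(n)=\xi(n)$. The stepsizes are deterministic, positive and eventually nonincreasing, with
$$\sum_n a(n)=\infty,\qquad \sum_n a(n)^2<\infty .$$
Let $\F_n:=\sigma(x(0),\xi(1),\dots,\xi(n))$. The martingales $\sum_n a(n)\one\{\|x(n)\|\le R\}M(n+1)$ are bounded in $L_2$. Hence $\sum_n a(n)M(n+1)$ converges a.s.\ on the event $\Omega_b:=\{\sup_n\|x(n)\|<\infty\}$.

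Write $B(x,\delta)$ for an open ball, and `null' for Lebesgue-null. The Filippov map \cite{Fil} is
$$F_h(x):=\bigcap_{\delta>0}\ \bigcap_{\mathcal N\text{ null}}\overline{co}\ h\big(B(x,\delta)\setminus \mathcal N\big).$$
It is locally bounded and upper semicontinuous, with nonempty compact convex values. It contains every limit point, as $\delta\downarrow0$, of the averages of $h$ over $B(x,\delta)$. Put
$$\Delta(x):=\operatorname{dist}(h(x),F_h(x)),\qquad \mathcal B_h:=\{x:\Delta(x)>0\}.$$
The set $\mathcal B_h$ contains no Lebesgue point of $h$, so it is null.

Let $t(n):=\sum_{l<n}a(l)$, and let $\bar x(\cdot)$ be the linear interpolation of the values $\bar x(t(n))=x(n)$. We say that \eqref{SA} \emph{has a Filippov limit} if, a.s.\ on $\Omega_b$, for every $T>0$,
\begin{equation}\label{track}
\lim_{t\uparrow\infty}\ \inf_{y(\cdot)}\ \max_{0\le s\le T}\|\bar x(t+s)-y(s)\|=0,
\end{equation}
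where $y(\cdot)$ ranges over the solutions of $\dot y\in F_h(y)$ on $[0,T]$. This is tracking in the sense of Bena\"im, Hofbauer and Sorin \cite{BHS}, on whose theory the proof in \cite{BS} rests. It does not require $y(0)$ to equal $\bar x(t)$ exactly.

With the Krasovskii map in place of $F_h$, \eqref{track} needs no further hypothesis; see \cite{BHS,NY}. Using a result of \cite{BOQ}, Borkar and Shah \cite[Theorem 3.1]{BS} prove it for $F_h$, with measurable $h$ and martingale difference noise, under the following assumption.

\medskip
\noindent$(\dagger)$ For every $n$, the pair $(x(n),M(n+1))$ has a Lebesgue density.
\medskip

For gradient schemes, a parallel line of work replaces a density for the noise by a generic choice of the initial point and of the stepsizes. See \cite{BP,BLP} for definable losses, \cite{BiHS} for constant stepsizes, and \cite{Tr} for piecewise smooth losses. These arguments, like that of \cite{BS}, show that the exceptional set is a.s.\ never visited. The recent paper \cite{Bo} addresses a different question, the effective motion along an attracting manifold of discontinuities.

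In our setting $\mathcal B_h$ may well be visited, and we shall prove that the visits are rare. For integers $\ell\ge 0$ let $I_\ell:=\{n:\ell\le t(n)<\ell+1\}$. Call a sequence $c(n)\ge0$ \emph{negligible} if
$$\sum_{n\in I_\ell}a(n)c(n)\to0\quad\text{as }\ell\uparrow\infty .$$
The first lemma is the usual perturbation argument of \cite{BHS}. Under $(\dagger)$ its hypothesis holds trivially.

\begin{lemma}\label{crit}
If $\{\Delta(x(n))\}$ is negligible a.s.\ on $\Omega_b$, then \eqref{SA} has a Filippov limit.
\end{lemma}

\begin{proof}
Fix a bounded sample path on which this sequence is negligible and $\sum a(n)M(n+1)$ converges. Let $z(n)$ be the point of $F_h(x(n))$ nearest to $h(x(n))$, and let $[s]:=\max\{n:t(n)\le s\}$. As $t\uparrow\infty$, uniformly in $s\in[0,T]$,
$$\bar x(t+s)=\bar x(t)+\int_0^s z([t+s'])\,ds'+o(1),\qquad x([t+s])=\bar x(t+s)+o(1).$$
The $z(n)$ are bounded. So along any sequence $t_i\uparrow\infty$, a subsequence of $\bar x(t_i+\cdot)$ converges uniformly to a Lipschitz curve $y$. Fix $s$ and $\epsilon>0$. By upper semicontinuity and convexity, the difference quotients of $y$ over short intervals containing $s$ lie within $\epsilon$ of $F_h(y(s))$. Thus $\dot y(s)\in F_h(y(s))$ wherever the derivative exists, which gives \eqref{track}.
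\end{proof}

\begin{lemma}\label{block}
Let $\Sigma\subset\R^d$ be Borel and $C_k(n):=\sum_{j<k}\one_\Sigma(x(n+j))$. Suppose that for every $\epsilon>0$ there are $k\ge1$ and a deterministic negligible sequence $\{\rho(n)\}$ such that
$$E[C_k(n)\,|\,\F_n]\le k(\epsilon+\rho(n))\quad\text{for all large }n.$$
Then $\{\one_\Sigma(x(n))\}$ is a.s.\ negligible.
\end{lemma}

\begin{proof}
The martingale $\sum_q a(qk)\big(C_k(qk)-E[C_k(qk)|\F_{qk}]\big)$ is bounded in $L_2$, so it converges a.s. Since the stepsizes eventually decrease to zero, a.s.\ as $\ell\uparrow\infty$,
\begin{align*}
\sum_{n\in I_\ell}a(n)\one_\Sigma(x(n))&\le\sum_{q:\,qk\in I_\ell}a(qk)C_k(qk)+o(1)\\
&\le \epsilon\sum_{q:\,qk\in I_\ell}k\,a(qk)+k\sum_{n\in I_\ell}a(n)\rho(n)+o(1)\ \le\ \epsilon+o(1).\qedhere
\end{align*}
\end{proof}

\section{Main results}

We begin with a stable version of Example 1 of \cite{BS}. It shows what can go wrong without $(\dagger)$, and the two remedies.

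\medskip
\noindent\textbf{Example 1:} For $x=(x_1,x_2)$, let
$$h(x)=(1,-\sgn x_2)-x\ \text{ if }x_2\ne0,\qquad h(x)=(-1,0)-x\ \text{ if }x_2=0.$$
All Filippov solutions converge to $(1,0)$. Take additive noise uniform on $\{-\lambda,0,\lambda\}^2$. If $\lambda=1$, $a(n)=1/(n+1)$ and $x(0)=0$, induction gives $nx_2(n)=M_2(n)$. So one third of the iterates lie on the axis, and $x(n)\to(1/3,0)$ a.s.

By Theorem \ref{noise} below, the limit becomes $(1,0)$, from every initial point, if $\lambda$ is irrational. By Theorem \ref{steps}, the same happens for every $\lambda>0$ if $a(n)=(n+1)^{-1/\sqrt2}$ or $a(n)=1/((n+2)\log(n+2))$.

\subsection{Conditions on the noise}

A \emph{wall} is a set $\{f=0\}$, where $f\in C^1(\R^d)$ and $\nabla f\neq0$ on this set. Call a Borel drift $h$ \emph{switched} if $\mathcal B_h$ is contained in finitely many walls and
$$h(x)\in\{g_1(x),\dots,g_r(x)\}\quad\forall x$$
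for some continuous $g_1,\dots,g_r:\R^d\to\R^d$, called the modes. The switching rule is otherwise arbitrary. The condition on $\mathcal B_h$ holds in particular when $h$ is continuous off the walls, which may intersect in any manner.

Call a real random variable $\zeta$ \emph{quasi-lattice} if, a.s.,
\begin{equation}\label{ql}
\zeta=c+\lambda_1N_1+\dots+\lambda_sN_s,\qquad N_i\in\Z,\quad E|N_i|<\infty,
\end{equation}
for some $s\ge0$ and real constants $c,\lambda_i$. Given a finite set $U\subset\R$, say that $\zeta$ is \emph{commensurate with $U$} if the $\lambda_i$ in \eqref{ql} can be taken from the $\Q$-linear span of $U-U$.

\begin{theorem}\label{noise}
\begin{enumerate}
\item Let $H(x,\xi)=h(x)+m(x,\xi)$, with $h$ switched and $m$ continuous in $x$. Suppose that at each point $x$ of each of the walls $\{f=0\}$, with $\nu:=\nabla f(x)$, the variable $\langle\nu,m(x,\xi(1))\rangle$ is not commensurate with $\{\langle\nu,g_i(x)\rangle:1\le i\le r\}$. Then \eqref{SA} has a Filippov limit.
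\item Let $d\ge2$ and let the noise be additive. Then \eqref{SA} has a Filippov limit for all switched drifts, all stepsizes and all initial points if and only if $\langle\nu,M(1)\rangle$ is not quasi-lattice for any $\nu\ne0$. If this condition fails, there is a counterexample with $a(n)=1/(n+1)$ and affine modes.
\end{enumerate}
\end{theorem}

Near a wall, the signed distance to it, measured in units of the stepsize, is approximately a controlled random walk. The next lemma shows that no control can hold this walk at zero for a positive fraction of the time.

\begin{lemma}\label{walk}
Suppose that $\zeta$ is not commensurate with $U$. Then there are $\epsilon_k\to0$ with the following property. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ copies of $\zeta$ adapted to a filtration $\{\mathcal G_j\}$, with $\zeta_{j+1}$ independent of $\mathcal G_j$, and let $\{u_j\}$ be adapted and $U$-valued. Then $Y_j:=\sum_{l<j}(u_l+\zeta_{l+1})$ satisfies
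$$\sum_{j<k}P(Y_j=0)\le k\epsilon_k\quad\forall k.$$
\end{lemma}

\begin{proof}
Fix $u^*\in U$ and let $\Gamma$ be the group generated by $U-U$. The event $Y_j=0$ forces $\zeta_1+\dots+\zeta_j$ into the countable coset $-ju^*+\Gamma$. If the atoms of $\zeta$ have total mass $\alpha<1$, this has probability at most $\alpha^j$.

So assume that $\zeta$ is purely atomic, and let $c$ be an atom. Let $\Gamma'$ be the countable subgroup of $\R/\Gamma$ generated by the classes of the atoms of $\zeta-c$, with the discrete topology. Fourier inversion on $\Gamma'$ gives
$$P(Y_j=0)\le\int|E\chi(\zeta-c)|^j\,d\chi,$$
where $d\chi$ is the Haar probability on the dual group. We have $|E\chi(\zeta-c)|<1$ for every nontrivial $\chi$. If $\Gamma'$ is infinite, the trivial character has Haar measure zero, so the bound tends to zero.

It remains to treat the case where $\Gamma'$ has finite order $q$. Then $\zeta-c$ takes values in $q^{-1}\Gamma$, a free abelian group of finite rank. Since $\zeta$ is not commensurate with $U$, one of its coordinates is not integrable. That is, there is a homomorphism $\sigma:q^{-1}\Gamma\to\Z$ such that $N:=\sigma(\zeta-c)$ has $E|N|=\infty$. Put $W_j:=\sigma(Y_j-j(c+u^*))$. Then
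$$W_{j+1}=W_j+v_j+\sigma(\zeta_{j+1}-c),\qquad v_j:=\sigma(u_j-u^*),\qquad |v_j|\le K:=\max_{u\in U}|\sigma(u-u^*)|.$$
Primes will denote independent copies. Note that $P(Y_j=0)^2\le P(W_j=W_j')$, and that $\tilde N:=N-N'$ has $E|\tilde N|=\infty$. Define
$$\psi_j(\theta):=|Ee^{i\theta W_j}|^2,\quad \tilde\psi_j(\theta):=|Ee^{i\theta(W_j+v_j)}|^2,\quad \varphi_R(\theta):=E\big[1-\cos\theta\tilde N;\,|\tilde N|\le R\big].$$
Independence gives $\psi_{j+1}=\tilde\psi_j\,E\cos\theta\tilde N$, and hence $\tilde\psi_j-\psi_{j+1}\ge\psi_{j+1}\varphi_R$. We use the identities, for $\eta>0$,
$$\int_\R\frac{\cos\theta y}{\theta^2+\eta^2}\,d\theta=\frac\pi\eta e^{-\eta|y|},\qquad \int_\R\frac{(1-\cos\theta z)\cos\theta y}{\theta^2}\,d\theta=\pi(|z|-|y|)^+ .$$
The first expression is $\pi$-Lipschitz in $y$. Evaluating it at $W_j-W_j'$ and at $W_j+v_j-W_j'-v_j'$ gives $\int(\tilde\psi_j-\psi_j)(\theta^2+\eta^2)^{-1}d\theta\le2\pi K$. Summing over $j<k$ and telescoping,
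$$\sum_{j=1}^k\int\frac{\psi_j\varphi_R}{\theta^2+\eta^2}\,d\theta\le2\pi Kk+\frac\pi\eta .$$
The second identity gives
$$\int\frac{\psi_j\varphi_R}{\theta^2}\,d\theta\ge\pi P(W_j=W_j')\,E\big[|\tilde N|;\,|\tilde N|\le R\big].$$
For each $j$ these two integrals differ by at most $e(R,\eta):=\int\varphi_R\big(\theta^{-2}-(\theta^2+\eta^2)^{-1}\big)d\theta$, which tends to zero as $\eta\downarrow0$. Therefore
$$E\big[|\tilde N|;\,|\tilde N|\le R\big]\ \frac1k\sum_{j=1}^kP(Y_j=0)^2\le2K+\frac1{k\eta}+\frac{e(R,\eta)}\pi .$$
This bound does not depend on the control. Let $k\uparrow\infty$, then $\eta\downarrow0$, then $R\uparrow\infty$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
(1) The function $\Delta$ is locally bounded and vanishes off the walls. By Lemma \ref{crit}, it suffices to verify the hypothesis of Lemma \ref{block} for a compact subset $\Sigma$ of one wall $\{f=0\}$. Let $i(n)$ be the least index with $h(x(n))=g_{i(n)}(x(n))$.

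Fix $\epsilon>0$ and $x^*\in\Sigma$, and put $\nu:=\nabla f(x^*)$. Start the iteration at time $n$ from a point $x(n)=x\in\Sigma$, and set
$$Y_j:=\sum_{l<j}\big\langle\nu,\ g_{i(n+l)}(x^*)+m(x^*,\xi(n+l+1))\big\rangle .$$
By Lemma \ref{walk} there is $k^*$, independent of $n$ and $x$, with $\sum_{j<k^*}P(Y_j=0)\le\epsilon k^*$. Call $(x,n)$ \emph{$\delta$-close} if
$$\|x-x^*\|<\delta,\qquad a(n)<\delta,\qquad |a(n+l)/a(n)-1|<\delta\quad(l<k^*).$$

Consider a sequence of $\delta$-close pairs with $\delta\to0$, and hold the values of the next $k^*$ noise variables fixed. Then $x(n+j)-x=O(a(n))$ for $j<k^*$. Since $f(x)=0$ and $\nabla f$, $g_i$ and $m(\cdot,\xi)$ are continuous,
$$f(x(n+j))/a(n)=Y_j+o(1).$$
With the noise values fixed, $Y_j$ ranges over a finite set. So, far enough along the sequence, $x(n+j)\in\Sigma$ implies $Y_j=0$. By bounded convergence, the probability that this implication fails for some $j<k^*$ tends to zero. The sequence was arbitrary, so there is $\delta^*>0$ such that this probability is at most $\epsilon$ for all $\delta^*$-close pairs. By the Markov property,
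\begin{equation}\label{local}
E[C_{k^*}(n)\,|\,\F_n]\le2\epsilon k^*\quad\text{whenever $x(n)\in\Sigma$ and $(x(n),n)$ is $\delta^*$-close.}
\end{equation}

Cover $\Sigma$ by finitely many of the balls $B(x^*,\delta^*)$. Let $k$ be the largest of the corresponding $k^*$ and $\delta$ the smallest $\delta^*$. Put $\rho(n):=\one\{a(n+2k)\le(1-\delta)a(n)\}$. For large $n$ we have $\delta a(n)\rho(n)\le a(n)-a(n+2k)$, which is summable. So $\{\rho(n)\}$ is negligible.

Let $n$ be large with $\rho(n)=0$. At the first visit $n'$ to $\Sigma$ in $[n,n+k)$, open the interval $[n',n'+k^*)$, where $k^*$ belongs to the first ball containing $x(n')$. Repeat at the first visit in $[n,n+k)$ not yet covered, and so on. Whether an interval opens at $n'$, and its length, are $\F_{n'}$-measurable, and \eqref{local} applies to each interval. The intervals are disjoint and lie in $[n,n+2k)$. Hence $E[C_k(n)|\F_n]\le4\epsilon k$. If $\rho(n)=1$, we use $C_k(n)\le k$. This verifies the hypothesis of Lemma \ref{block}.

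\smallskip
(2) Sufficiency follows from (1). For necessity, let $\nu$ be a unit vector such that $\zeta=\langle\nu,M(1)\rangle$ has the form \eqref{ql}. Replace the $\lambda_i$ by a basis of the group they generate, and take $c$ to be an atom. Then the $\lambda_i$ are linearly independent over $\Q$, and $N=(N_1,\dots,N_s)$ is an integrable function of $M(1)$ with $P(N=0)>0$. Write $N(n)$ for the same function of $M(n)$.

Choose a positive integer $K$ with $K\ge1+E|N_i|$ for all $i$. Let $v(y)$ equal $-K$, $0$ or $K+1$ according as $y>0$, $y=0$ or $y<0$. Define
$$u\Big(\sum_i\lambda_iy_i\Big):=-c+\sum_i\lambda_iv(y_i),\qquad y_i\in\Q.$$
Extend $u$ from this countable set to a Borel function on $\R$ with the same finite range $U$, such that each value is taken on a set of positive measure in every interval. With a unit vector $\tau\perp\nu$, put
$$h(x):=u(\langle\nu,x\rangle)\,\nu+\one\{\langle\nu,x\rangle=0\}\,\tau-x .$$
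Then $F_h(x)=co(U)\nu-x$ and $\mathcal B_h=\nu^\perp$, so $h$ is switched. For $a(n)=1/(n+1)$ and $x(0)=0$,
\begin{equation}\label{avg}
nx(n)=\sum_{l<n}\Big(u(\langle\nu,x(l)\rangle)\,\nu+\one\{\langle\nu,x(l)\rangle=0\}\,\tau+M(l+1)\Big).
\end{equation}
Since $v$ depends only on signs, induction gives $n\langle\nu,x(n)\rangle=\sum_i\lambda_iW_i(n)$, where $W(0)=0$ and
$$W_i(n+1)=W_i(n)+v(W_i(n))+N_i(n+1).$$

The map $w\mapsto w+v(w)$ eventually brings each integer into $[-K,K]$. On the nonzero points there it acts as addition of $K+1$ modulo $2K+1$, so every orbit reaches the fixed point $0$. Thus a long run of $N(n)=0$ leads from any state to $0$. Hence the Markov chain $W$, and each coordinate chain $W_i$, is irreducible on the states accessible from $0$.

For $|w|>K$ we have $E|w+v(w)+N_i|\le|w|-1$, so each $W_i$ is positive recurrent by Foster's criterion. The laws of $W(n)$ are therefore tight, and $W$ is positive recurrent too. Let $p_0>0$ be its stationary mass at $0$. By \eqref{avg}, the ergodic theorem and the strong law, $x(n)$ converges a.s. The limit is $p_0\tau$, because the $\nu$-component vanishes infinitely often. But every Filippov solution satisfies $\langle\tau,y(t)\rangle=e^{-t}\langle\tau,y(0)\rangle$. So \eqref{track} fails a.s.
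\end{proof}

\begin{remark}
The condition in (2) holds if no projection of the noise is purely atomic, e.g., for the uniform law on a sphere. Part (1) also covers finitely valued noise. Suppose that additive noise has $r+d$ atoms whose differences $v_1,\dots,v_{r+d-1}$ from the first atom have algebraically independent coordinates, as is true of almost every configuration. Then $d$ independent rational combinations of the $v_j$ always have nonzero determinant. So for every $\nu\neq0$ the numbers $\langle\nu,v_j\rangle$ satisfy at most $d-1$ independent rational relations, and span a space of dimension at least $r$ over $\Q$. The span of $U-U$ has dimension at most $r-1$ when $|U|\le r$. Such noise therefore gives a Filippov limit for \emph{every} switched drift with $r$ modes, for $a(n)=1/(n+1)$ as for all other stepsizes.
\end{remark}

\subsection{Conditions on the stepsizes}

We now allow lattice noise, as well as noise that depends discontinuously on the state. Fix an o-minimal structure $\mathcal S$ on the real field, and call its sets and maps \emph{definable} (with real parameters). The basic example is the class of semialgebraic sets. A larger one, $\R_{\exp}$, also contains the exponential function \cite{Wi}. We use the following facts from \cite{vdD}.
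\begin{itemize}
\item Definability is preserved by Boolean operations, products and projections, hence by first order formulas. Definable subsets of $\R$ are finite unions of points and intervals.
\item A definable set is a finite union of cells. On a cell that is not open, some coordinate is a definable function of the preceding ones (a constant, if it is the first). A definable map is $C^1$ off a closed definable null set.
\item A definable $E\subset\R^k$ is null if and only if its interior is empty, if and only if $\dim E<k$. If $E\ne\emptyset$, then $\dim(\bar E\setminus E)<\dim E$.
\item Definable maps do not increase dimension. If the fibers of a definable map $E\to E'$ have dimension at most $s$, then $\dim E\le\dim E'+s$.
\end{itemize}

In place of $(\dagger)$, assume:

\medskip
\noindent$(\ddagger)$ Each $H(\cdot,\xi)$ is definable, and there is a definable set $D\supset\mathcal B_h$ with the following property. For each $R$ there is $p>0$ such that, for every definable $C^1$ submanifold $S\subset D\cap B(0,R)$ of dimension less than $d$,
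$$\kappa\{\xi:H(x,\xi)\notin T_xS\}\ge p\quad\text{for a.e. }x\in S.$$

\noindent Here `a.e.' refers to the volume measure of $S$, which is counting measure if $\dim S=0$.

For definable $h$, $(\ddagger)$ holds with $D=\R^d$ for \emph{any} additive noise with nonsingular covariance. Indeed, if the masses of a sequence of affine hyperplanes tended to one, a subsequence would converge to a hyperplane of mass one. If $\kappa$ has finite support, the condition on $D$ says only that $D$ contains no such manifold to which all the sampled fields $H(\cdot,\xi)$ are tangent. So the noise may be highly degenerate.

Write $\mathbf a_k(n):=(a(n),\dots,a(n+k-1))$. Call the stepsizes \emph{free} if, for every $k$ and every definable null set $Z\subset\R^k$, the sequence $\{\one_Z(\mathbf a_k(n))\}$ is negligible. In the semialgebraic case this means that they satisfy each nontrivial algebraic difference equation only on a negligible set of times.

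\begin{theorem}\label{steps}
\begin{enumerate}
\item If $(\ddagger)$ holds and the stepsizes are free, then \eqref{SA} has a Filippov limit.
\item Conversely, suppose that the stepsizes are not free, and that $a(n)=\alpha(n)$ for large $n$, where $\alpha$ belongs to some o-minimal structure containing $\mathcal S$. Then for some $d$ there is a definable $h$, equal a.e.\ to $(x^*-x)/a(0)$ with $x^*\ne0$, with the following property. For additive noise uniform on $\{-1,1\}^d$ and almost every initial point, $x(n)\to0$. Thus $(\ddagger)$ holds but \eqref{track} fails.
\item In the semialgebraic case, stepsizes of the form $a(n)=c\,(n+n_0)^{-\gamma}(\log(n+n_0))^\beta$ are free if and only if $\gamma\notin\Q$ or $\beta\ne0$. When they are not free, one can take $d=2$ in \textup{(2)}.
\item Let $u(n)\in[0,1]$ be completely equidistributed, i.e., let $(u(n),\dots,u(n+k-1))$ be equidistributed in $[0,1]^k$ for every $k$. Then $a(n)=1/(n+1+u(n))$ is free for every o-minimal structure.
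\end{enumerate}
\end{theorem}

An explicit completely equidistributed sequence is constructed in \cite{Kn}. To prove (1), we treat the stepsizes as control variables. We separate the visits to a null set that survive a perturbation of the controls from those that do not.

Assume $(\ddagger)$, fix a definable null set $\Sigma\subset D\cap B(0,R)$, and let $p$ be the corresponding constant. For $L\ge1$, $x\in\R^d$, $w=(w_0,\dots,w_{L-1})\in\Xi^L$ and $b=(b_0,\dots,b_{L-1})\in\R^L$, define
$$X_0:=x,\qquad V_j:=H(X_j,w_j),\qquad X_{j+1}:=X_j+b_jV_j .$$
These are Borel in $(x,w,b)$, and definable in $(x,b)$ for each $w$. Let $E_j(x,w):=\{b:X_j\in\Sigma\}$. Let $E_j^\circ(x,w)$ be the set of $b$ such that $E_j(x,w)$ has full measure in $B(b,1/i)$ for some integer $i\ge1$. Membership in $E_j^\circ$ is a Borel condition on $(x,w,b)$ by Fubini's theorem. For each $w$ it is also a definable condition on $(x,b)$, because $E_j^\circ$ is the interior of the closure of $E_j$. Finally put
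$$\phi(x,w,b):=\sum_{j<L}\one\{b\in E_j^\circ(x,w)\},\qquad A(x,w):=\bigcup_{j<L}E_j(x,w)\setminus E_j^\circ(x,w).$$
Each $E_j\setminus E_j^\circ$ has empty interior, so $A(x,w)$ is null. By construction,
\begin{equation}\label{split}
\sum_{j<L}\one_\Sigma(X_j)\le\phi(x,w,b)+L\,\one\{b\in A(x,w)\}.
\end{equation}

The next two lemmas bound the two terms. The first adapts the rank argument of accessibility theory (see \cite{AS}, and \cite{BH} for its use with random switching times). Its use of determinants that are polynomial in the stepsize is familiar from \cite{BiHS,BP}. The second is a dimension count in the spirit of \cite{So}.

\begin{lemma}\label{rank}
For all $L$, $x$ and $b$, we have $\int\phi(x,w,b)\,\kappa^L(dw)\le d/p$.
\end{lemma}

\begin{proof}
Fix $x$. Let $J_j$ be the Jacobian of $X_j$ with respect to $(b_0,\dots,b_{j-1})$, with $\ran J_0:=\{0\}$. To make it Borel in $(w,b)$, define its entries as limits of difference quotients with increments $1/i$, and as zero when there is no limit.

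For fixed $w$ and a.e.\ $(b_0,\dots,b_{j-1})$, both $X_j$ and $V_j$ are $C^1$ nearby. Then, for every $b_j$,
$$J_{j+1}=\big[\,J_j+b_j\,\partial V_j\ \ \big|\ \ V_j\,\big],$$
where $\partial V_j$ is the Jacobian of $V_j$. The minors of this matrix are polynomials in $b_j$. So for all but finitely many $b_j$, its rank is at least that of $[J_j\,|\,V_j]$. Since ranks cannot exceed $d$, for each $w$ and a.e.\ $b$,
\begin{equation}\label{r1}
\sum_{j<L}\one\{V_j\notin\ran J_j\}\le d .
\end{equation}

Now fix $w_0,\dots,w_{j-1}$. Up to a null set, $\{(b_0,\dots,b_{j-1}):X_j\in\Sigma\}$ is an open set on which $X_j$ is $C^1$ and has locally constant rank. By the rank theorem it is covered by countably many open balls, each of which $X_j$ maps submersively onto a $C^1$ submanifold $S\subset\Sigma$ with $T_{X_j}S=\ran J_j$. Each $S$ is definable, and $\dim S<d$ because $\Sigma$ is null. Submersions pull null sets back to null sets. So $(\ddagger)$ gives, for a.e.\ $b$,
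\begin{equation}\label{r2}
p\,\one_\Sigma(X_j)\le\kappa\{w_j:V_j\notin\ran J_j\}.
\end{equation}
For $j=0$ this follows by taking $S=\{x\}$ when $x\in\Sigma$.

By \eqref{r1}, \eqref{r2} and Fubini's theorem, $\int\sum_{j<L}\one\{b'\in E_j(x,w)\}\kappa^L(dw)\le d/p$ for a.e.\ $b'$. Given any $b$, average this over $b'\in B(b,1/i)$, let $i\uparrow\infty$, and apply Fatou's lemma.
\end{proof}

Next join $L$ blocks of length $L$, and put $k:=L^2$. Given $x\in\R^d$, $\mathbf w=(w^1,\dots,w^L)\in\Xi^k$ and $\mathbf b=(b^1,\dots,b^L)\in\R^k$, let $y_0:=x$ and $y_i:=X_L(y_{i-1},w^i,b^i)$. Call block $i$ \emph{exceptional} if $b^i\in A(y_{i-1},w^i)$. Let $Z_{\mathbf w}$ be the set of $\mathbf b$ for which \emph{some} $x$ produces more than $d$ exceptional blocks.

\begin{lemma}\label{count}
For every $\mathbf w$, the set $Z_{\mathbf w}$ is definable and null.
\end{lemma}

\begin{proof}
Fix $I\subset\{1,\dots,L\}$ with $|I|=d+1$. Let $\Theta_i$ be the definable set of $(x,b^1,\dots,b^i)$ for which all blocks in $I\cap[1,i]$ are exceptional, with $\Theta_0=\R^d$. The fibers of the projection $\Theta_i\to\Theta_{i-1}$ have dimension at most $L$, and at most $L-1$ if $i\in I$. Hence $\dim\Theta_L\le d+k-(d+1)=k-1$. The set $Z_{\mathbf w}$ is the union over $I$ of the projections of these sets to $\R^k$.
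\end{proof}

\begin{proof}[Proof of Theorem \ref{steps}]
(1) With $\Sigma$ as above, let $\rho(n):=\kappa^k\{\mathbf w:\mathbf a_k(n)\in Z_{\mathbf w}\}$. The set in braces is a projection of a Borel set, hence universally measurable. By Lemma \ref{count} and freeness, $\{\one_{Z_{\mathbf w}}(\mathbf a_k(n))\}$ is negligible for every $\mathbf w$. By bounded convergence, so is $\{\rho(n)\}$.

Apply \eqref{split} to each block, with $x=x(n)$, $\mathbf b=\mathbf a_k(n)$ and $\mathbf w=(\xi(n+1),\dots,\xi(n+k))$. This gives
$$C_k(n)\le\sum_{i=1}^L\phi(y_{i-1},w^i,b^i)+dL+k\,\one_{Z_{\mathbf w}}(\mathbf a_k(n)).$$
The noise in each block is independent of the history up to its start. So by Lemma \ref{rank},
$$E[C_k(n)\,|\,\F_n]\le k\Big(\frac{d/p+d}{L}+\rho(n)\Big).$$
As $L$ is arbitrary, Lemma \ref{block} shows that $\{\one_\Sigma(x(n))\}$ is a.s.\ negligible.

The mean field $h$ need not be definable, so one more step is needed. Define the Borel function
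$$\omega(x,\xi):=\limsup_{i\uparrow\infty}\frac1{|B(x,1/i)|}\int_{B(x,1/i)}\|H(y,\xi)-H(x,\xi)\|\,dy .$$
Let $\Sigma_\xi$ be a closed definable null set off which $H(\cdot,\xi)$ is continuous. Limit points of averages of $h$ lie in $F_h(x)$, so Fatou's lemma gives, for $\|x\|<R$,
$$\Delta(x)\le\one_D(x)\int\omega(x,\xi)\kappa(d\xi),\qquad \omega(x,\xi)\le2G_{R+1}(\xi)\one_{\Sigma_\xi}(x).$$
Take $\Sigma=\Sigma_\xi\cap D\cap B(0,R)$ above. For each $\xi$, the sequence $\one_{D\cap B(0,R)}(x(n))\,\omega(x(n),\xi)$ is then a.s.\ negligible. By Fubini's theorem, a.s.\ this holds for $\kappa$-a.e.\ $\xi$. By dominated convergence, $\one_{B(0,R)}(x(n))\Delta(x(n))$ is a.s.\ negligible. Let $R$ run through the integers and apply Lemma \ref{crit}.

\smallskip
(2) Some non-open cell of some $\R^k$ contains $\mathbf a_k(n)$ for infinitely many $n$. The set of real $t$ for which $(\alpha(t),\dots,\alpha(t+k-1))$ lies in this cell is a finite union of points and intervals, so it contains a half-line. Hence there are $q$, $n_1\geq 1$ and a definable $\Psi$ with
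\begin{equation}\label{rec}
a(n+q)=\Psi(a(n),\dots,a(n+q-1)),\qquad n\ge n_1 .
\end{equation}
Here $q\ge1$, since $a(n)$ is not eventually constant. The inequality $a(n)\le2a(n+1)$ holds infinitely often because $\sum a(n)=\infty$, and therefore eventually. So we may assume that $a(n+1)\le a(n)\le2a(n+1)$ for $n\ge n_1$.

We build a drift that reads the coming stepsizes off the state and cancels the previous noise term. Let $d:=q+1$ and
$$c(n):=\tfrac12\big(0,0,a(n+1),\dots,a(n+q-1)\big)\in\R^d,\qquad n\ge n_1 .$$
For $x\in\R^d$ define
$$u_0:=|x_1|,\qquad u_j:=2\big(x_{j+2}-|x_1|\sgn x_{j+2}\big)\quad(1\le j<q),\qquad u_q:=\Psi(u_0,\dots,u_{q-1}),$$
and $g(x):=\big(\tfrac12(0,0,u_2,\dots,u_q)-x\big)/u_1$. Let $\Lambda$ be the definable null set on which $|x_1|=|x_2|$, $g$ is defined, and $\|g\|_\infty\le4$.

Suppose that $x=c(n)+a(n)\mathbf s$ with $n\ge n_1$ and $\mathbf s\in\{-1,1\}^d$. The coordinates of $x$ have the signs $\mathbf s$, so $u_j=a(n+j)$ for $0\le j\le q$. Consequently $x\in\Lambda$, and if we set $h:=g$ on $\Lambda$, then
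\begin{equation}\label{steer}
h(x)=\frac{c(n+1)-x}{a(n+1)}\quad\text{at }x=c(n)+a(n)\mathbf s .
\end{equation}
Choose $c(0)\ne0$ and $c(1),\dots,c(n_1-1)$ so that the points $c(n)+a(n)\mathbf s$, $n<n_1$, are distinct and outside $\Lambda$. Define $h$ at these finitely many points by \eqref{steer}. Everywhere else put $h(x):=(x^*-x)/a(0)$, where $x^*:=c(0)$.

If $x(0)$ lies in this last set, which has full measure, induction gives
$$x(n+1)=c(n)+a(n)M(n+1)\to0.$$
The Filippov inclusion is the equation $\dot y=(x^*-y)/a(0)$, for which $0$ is not an equilibrium.

\smallskip
(3) If $\gamma\in\Q$ and $\beta=0$, then $(c/a(n+1))^{1/\gamma}=(c/a(n))^{1/\gamma}+1$. This is \eqref{rec} with $q=1$ and semialgebraic $\Psi$.

Otherwise let $\alpha(t):=ct^{-\gamma}(\log t)^\beta$, and suppose that the stepsizes are not free. A null semialgebraic set lies in the zero set of a nonzero polynomial. By o-minimality of $\R_{\exp}$, there is then a polynomial $\Pi\ne0$ with $\Pi(\alpha(t),\dots,\alpha(t+k-1))=0$ for all large $t$. Take $k$ minimal, and expand in the first variable:
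\begin{equation}\label{alg}
\sum_lf_l(t)\,\alpha(t)^l=0,\qquad f_l(t):=\Pi_l(\alpha(t+1),\dots,\alpha(t+k-1)),
\end{equation}
where only terms with $\Pi_l\ne0$ are kept. By minimality, no $f_l$ vanishes identically. With principal branches, all these functions are holomorphic on $\mathbb C\setminus(-\infty,1]$, so \eqref{alg} holds there.

Put $t=is$ and let $s\downarrow0$. For $j\ge2$, $\alpha(is+j)$ is analytic at $s=0$, while $\alpha(is+1)$ is $s^\beta$ times such a function. Thus $f_l(is)$ is a finite sum of real powers of $s$ times analytic functions. Hence $|f_l(is)|\sim C_ls^{e_l}$ with $C_l>0$, and $e_l$ is an integer if $\beta=0$. The $l$th term of \eqref{alg} therefore has exact order $s^{e_l-l\gamma}|\log s|^{l\beta}$. These orders are pairwise distinct if $\beta\ne0$, and also if $\beta=0$ and $\gamma\notin\Q$. One term then dominates all the others, contradicting \eqref{alg}.

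\smallskip
(4) Let $Z\subset\R^k$ be definable and null, and put
$$\Theta:=\Big\{(s,u)\in(0,1]\times[0,1]^k:\ \big((1/s+j+u_j)^{-1}\big)_{0\le j<k}\in Z\Big\}.$$
Its slices at fixed $s$ are null, so $\dim\Theta\le k$. The compact set $\Theta_0:=\{u:(0,u)\in\bar\Theta\}$ is therefore null, since $\{0\}\times\Theta_0\subset\bar\Theta\setminus\Theta$. Along the indices $n$ with $\mathbf a_k(n)\in Z$, every limit point of $(u(n),\dots,u(n+k-1))$ lies in $\Theta_0$. By equidistribution, these indices have density zero. They form a negligible set, because $a(n)\le1/n$ and $\max I_\ell/\min I_\ell$ stays bounded as $\ell\uparrow\infty$.
\end{proof}

\begin{remark}
The second result of \cite{BS}, which builds on \cite{BR}, uses $(\dagger)$ to show that limit points of the empirical measures $t(n)^{-1}\sum_{l<n}a(l)\delta_{(x(l),h(x(l)))}$ are carried by the graph of $F_h$. This too holds a.s.\ on $\Omega_b$ under the hypotheses of Theorem \ref{noise}(1) or Theorem \ref{steps}(1). Indeed, the distance to this closed graph is continuous and is at most $\Delta(x)$ at $(x,h(x))$, and we have shown that $\{\Delta(x(n))\}$ is negligible.
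\end{remark}

\begin{remark}\label{last}
Neither half of $(\ddagger)$ can be dropped. In Example 1 with $M_2\equiv0$ and a starting point on the axis, the iterates converge to $(-1,0)$ whatever the stepsizes. As for definability, suppose that $a(n)/a(n+1)$ is bounded. Choose $c(n)=O(a(n))$ with $c(0)\neq0$ so that all the points $c(n)+a(n)\mathbf s$, $n\ge0$, are distinct. Define $h$ by \eqref{steer} on this countable set, and by $(c(0)-x)/a(0)$ elsewhere. This is a locally bounded Borel drift for which \eqref{track} fails, whether or not the stepsizes are free.
\end{remark}

\end{document}
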